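# On the Optimality of the Gaussian Information Bottleneck Curve under Interaction

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

Let $X$ and $Y$ be random vectors with a nonsingular joint Gaussian law. An encoder $p(t|x)$ pays $I(T;X)$ and gains $I(T;Y)$. The information bottleneck asks for the best gain at a given price:

$$R(I)=\sup_{p(t|x):\ I(T;X)=I} I(T;Y). \tag{1}$$

Chechik et al. [3] computed the curve $R^G(I)$ obtained by restricting Equation 1 to Gaussian encoders. Globerson and Tishby [7] proved that $R=R^G$.

In Equation 1 only the holder of $X$ speaks, and only once. Here we let the holders of $X$ and $Y$ converse. A *protocol* is a finite or infinite sequence of messages $U_1,U_2,\dots$ with values in standard Borel spaces. The message $U_j$ is drawn from a kernel $p(u_j|x,u_{<j})$ when $j$ is odd, and from a kernel $p(u_j|y,u_{<j})$ when $j$ is even.

As before, each message pays for what it reveals about the speaker's variable and gains what it reveals about the listener's. By the chain rule, the total price and total gain of the transcript $T=(U_1,U_2,\dots)$ are

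$$I(T;X,Y)=\sum_{j\text{ odd}}I(U_j;X|U_{<j})+\sum_{j\text{ even}}I(U_j;Y|U_{<j}), \tag{2}$$

$$K(T)\equiv I(X;Y)-I(X;Y|T)=\sum_{j\text{ odd}}I(U_j;Y|U_{<j})+\sum_{j\text{ even}}I(U_j;X|U_{<j}). \tag{3}$$

The interactive information curve is

$$R^{\leftrightarrow}(I)=\sup_{\text{protocols}:\ I(T;X,Y)=I}K(T). \tag{4}$$

A single message gives back Equation 1, so $R^G\le R\le R^{\leftrightarrow}$. There are sources for which interaction strictly helps [14]. Our main result is that it never helps for Gaussian variables.

**Theorem 1** *In all dimensions, for all nonsingular covariances and all $0\le I<\infty$,*
$$R^{\leftrightarrow}(I)=R^G(I).$$
*Thus one Gaussian message is optimal among all protocols, with any number of rounds.*

The separation of the two parties is essential. An encoder that sees both variables can make them conditionally independent at a finite price. It then gains all of $I(X;Y)$, which $R^G$ only approaches.

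Theorem 1 rests on a new entropy inequality. Write $N(X|W)=\frac1{2\pi e}e^{\frac2n h(X|W)}$ for the conditional entropy power of $X\in\mathbb R^n$.

**Theorem 2** *Let $X,Y\in\mathbb R^n$ have finite second moments, and let $h(X,Y|W)$ be finite. Suppose that their density given $W=w$ is $f_w(x)g_w(y)e^{x^TBy}$, where $B$ is a fixed matrix and $f_w,g_w$ are arbitrary nonnegative measurable functions. Then*

$$e^{-\frac2nI(X;Y|W)}+|\det B|^{\frac2n}\,N(X|Y,W)\,N(Y|X,W)\le1. \tag{5}$$

*Equality holds if the conditional law is Gaussian, with a fixed covariance whose canonical correlations are all equal.*

The closest earlier result is Courtade's strong entropy power inequality [4], which followed the work of Courtade and Jiao [5] on chains $U-X-Y-V$. It is the case of Equation 5 in which $Y$ is $X$ plus independent Gaussian noise and $W$ is generated from $Y$. Its conditional form handles two messages. It does not apply to a third, because once both parties have spoken, neither variable need be a Gaussian-noise observation of the other.

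Liu, Cuff and Verdú [11] studied the tradeoff in Equation 4 for unlimited interaction, in the setting of secret key generation. They found its initial slope for the binary symmetric source, and conjectured that for this source interaction helps at no rate. Hadar et al. [8] applied the resulting linear bound to binary and Gaussian correlation estimation. Theorem 1 proves the Gaussian counterpart of the conjecture, for vectors and along the whole curve. We know of no earlier proof beyond two messages, even for scalars. The binary conjecture is not addressed here.

Other extensions of [7] concern several relevance variables [10, 13], or several encoders that do not hear each other [20]. The interactive bottleneck of [15] has a different objective, with hidden relevance variables.

Section 2 fixes notation and records the one property of protocols that we need. Section 3 describes the Gaussian curve. Section 4 proves Theorems 1 and 2 from two lemmas. Section 5 derives the secret key capacity of Gaussian vectors under interactive communication of limited rate, and extends the results to non-Gaussian sources and to many parties on a tree. The last extension gives the exact sum rate for distributed coding of a stationary Gauss–Markov chain at any common distortion, with any number of encoders. The two lemmas are proved in Section 6.

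## 2 Notations and properties of protocols

Logarithms are natural. We write $X_{<i}$ and $X_{>i}$ for the coordinates of $X$ before and after $X_i$.

**Notation 1** *For a positive random variable $A$ with integrable logarithm, $M[A]=\exp E\log A$ is its geometric mean.*

Jensen's inequality gives $M[A]/M[A+A']\le E[A/(A+A')]$. Adding the same bound for $A'$ yields

$$M[A]+M[A']\le M[A+A']. \tag{6}$$

**Notation 2** *We say that $(X,Y)$ has coupling $\varphi$ given $W$ if $X,Y$ have finite second moments, $h(X,Y|W)$ is finite, and for almost every $w$ the conditional density has the form $f_w(x)g_w(y)e^{\varphi(x,y)}$ with $f_w,g_w\ge0$.*

In this situation the entropy of any set of coordinates, given $W$ and any other coordinates, is finite. Indeed, the second moments bound all such entropies from above, and each one occurs in a chain rule expansion of $h(X,Y|W)$.

**Notation 3** *The internal cost of $T$ is $C(T)=I(T;X|Y)+I(T;Y|X)$.*

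When $I(T;X,Y)$ is finite, the chain rule gives

$$K(T)=I(T;X)+I(T;Y)-I(T;X,Y),\qquad I(T;X,Y)=C(T)+K(T). \tag{7}$$

The next lemma is the standard rectangle property of communication protocols.

**Lemma 1** *Let $(X,Y)$ have coupling $\varphi$, and let $T$ be the transcript of a finite protocol with $I(T;X,Y)<\infty$. Then $(X,Y)$ has coupling $\varphi$ given $T$.*

**Proof:** Each $I(U_j;X,Y|U_{<j})$ is finite. Hence, almost surely, the kernel generating $U_j$ has a density with respect to the law of $U_j$ given $U_{<j}$. This density can be chosen as a measurable function of $(u_{\le j},x)$ for odd $j$, and of $(u_{\le j},y)$ for even $j$.

Multiplying over $j$, the law of $T$ given $(x,y)$ has a density $\alpha(t,x)\beta(t,y)$ with respect to the law of $T$. The posterior density is therefore $\alpha(t,x)\beta(t,y)p(x,y)$. Finally, $h(X,Y|T)=h(X,Y)-I(T;X,Y)$ is finite. □

## 3 Canonical coordinates and the Gaussian curve

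Invertible affine maps of $X$ and of $Y$ do not change the problem. Neither does appending independent coordinates that the protocol ignores. By the canonical correlation decomposition [7, Section 4], we may therefore take $X,Y\in\mathbb R^n$ with independent pairs $(X_i,Y_i)$ of standard normals, whose correlations satisfy $1>\rho_1\ge\dots\ge\rho_n\ge0$.

Put $\lambda_i=1-\rho_i^2$. These are the eigenvalues of $\Sigma_{x|y}\Sigma_x^{-1}$. The source has coupling $\sum_i b_ix_iy_i$, where

$$b_i=\rho_i/\lambda_i,\qquad N(X_i|Y_i)=N(Y_i|X_i)=\lambda_i. \tag{8}$$

Given $r_i\ge0$, consider the Gaussian encoder $T_i=\sqrt{d_i}X_i+Z_i$, with independent standard normal $Z_i$ and $d_i=(e^{2r_i}-1)/\lambda_i$. It has $I(T_i;X_i|Y_i)=r_i$ and

$$I(T_i;Y_i)=\frac12\log\frac{1+d_i}{1+d_i\lambda_i}=\frac12\log\frac{1-\rho_i^2e^{-2r_i}}{1-\rho_i^2}\equiv k_i(r_i).$$

The best gain of such an encoder at internal cost $C$ is

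$$K^G(C)=\max\Big\{\sum_ik_i(r_i):\ r_i\ge0,\ \sum_ir_i=C\Big\}. \tag{9}$$

This function is continuous, nondecreasing and bounded by $I(X;Y)$.

Each $k_i$ is concave, and its derivative is an increasing function of $\rho_i^2e^{-2r_i}$ that does not otherwise depend on $i$. So if $\rho_1>0$, the maximum has $\rho_i^2e^{-2r_i}=\min(\rho_i^2,\theta)$ for a common level $0<\theta\le\rho_1^2$. Explicitly,

$$C=\frac12\sum_{i:\rho_i^2>\theta}\log\frac{\rho_i^2}{\theta},\qquad K^G(C)=\frac12\sum_{i:\rho_i^2>\theta}\log\frac{1-\theta}{\lambda_i}. \tag{10}$$

For $\ell$ independent copies of the source, the corresponding function is $\ell K^G(C/\ell)$.

## 4 Proof of Theorems 1 and 2

The main step is an inequality for two real variables, which holds even for nonlinear couplings. It is proved in Section 6.1.

**Lemma 2** *Let the real variables $(X,Y)$ have coupling $\varphi$ given $W$. Assume that $\varphi$ is smooth on $\mathbb R^2$, that $\varphi_{xy}=\partial_x\partial_y\varphi>0$, and that $\log\varphi_{xy}(X,Y)$ is integrable. Then*

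$$e^{-2I(X;Y|W)}+M[\varphi_{xy}(X,Y)]^2\,N(X|Y,W)\,N(Y|X,W)\le1. \tag{11}$$

To reach vectors, we reveal the coordinates of $X$ and $Y$ in opposite orders. This device is familiar from interactive source coding [9, 11]. The following lemma is proved in Section 6.2.

**Lemma 3** *Let $X,Y\in\mathbb R^n$ have coupling $\sum_i\varphi_i(x_i,y_i)$ given $W$, and put $W_i=(W,X_{>i},Y_{<i})$. Then $(X_i,Y_i)$ has coupling $\varphi_i$ given $W_i$, and*

$$h(X|Y,W)=\sum_ih(X_i|Y_i,W_i),\qquad h(Y|X,W)=\sum_ih(Y_i|X_i,W_i), \tag{12}$$

$$I(X;Y|W)\ge\sum_iI(X_i;Y_i|W_i). \tag{13}$$

### 4.1 Proof of Theorem 1

Let $T$ be the transcript of a finite protocol with $I(T;X,Y)<\infty$. By Lemma 1, we can apply Lemma 3 with $W=T$. Define

$$r_i=I(X_i;W_i|Y_i)+I(Y_i;W_i|X_i)\ge0.$$

Equation 12 and the independence of the source pairs give $\sum_ir_i=C(T)$. Equation 8 gives

$$b_i^2\,N(X_i|Y_i,W_i)\,N(Y_i|X_i,W_i)=\rho_i^2e^{-2r_i}. \tag{14}$$

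Apply Lemma 2 to each pair with $b_i>0$, and use nonnegativity of information for the other pairs. With Equation 13 this yields

$$I(X;Y|T)\ge-\frac12\sum_i\log\big(1-\rho_i^2e^{-2r_i}\big). \tag{15}$$

Subtracting from $I(X;Y)=-\frac12\sum_i\log(1-\rho_i^2)$, we obtain $K(T)\le\sum_ik_i(r_i)$. Hence

$$K(T)\le K^G(C(T)). \tag{16}$$

Now consider an infinite protocol of finite price. The information that $U_{\le j}$ carries about each of $X$, $Y$ and $(X,Y)$ converges to that carried by $T$. By Equation 7 and the continuity of $K^G$, Equation 16 holds in this case too.

Fix $I$, and let $C_0$ be the unique solution of $C_0+K^G(C_0)=I$. Take any protocol of price $I$.

- If $C(T)\le C_0$, then Equation 16 gives $K(T)\le K^G(C_0)$.
- If $C(T)>C_0$, then Equation 7 gives $K(T)=I-C(T)<K^G(C_0)$.

The Gaussian encoder attaining $K^G(C_0)$ has price exactly $I$. Therefore

$$R^{\leftrightarrow}(I)\le K^G(C_0)\le R^G(I)\le R^{\leftrightarrow}(I).\qquad\square$$

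### 4.2 Proof of Theorem 2

The inequality is trivial if $\det B=0$. Otherwise, orthogonal changes of $X$ and $Y$ make $B$ diagonal with entries $b_i>0$. Lemmas 2 and 3 give, for every $i$,

$$e^{-2I(X_i;Y_i|W_i)}+b_i^2\,N(X_i|Y_i,W_i)\,N(Y_i|X_i,W_i)\le1.$$

Take geometric means over a uniformly chosen $i$. Equations 6, 12 and 13 then give Equation 5.

For a Gaussian law with canonical correlations $c_i$, the two terms in Equation 5 are $\prod_i(1-c_i^2)^{1/n}$ and $\prod_ic_i^{2/n}$. Their sum is one when the $c_i$ are equal. □

## 5 Consequences and extensions

### 5.1 Secret keys

Two parties observe $\ell$ independent copies $(\mathbf X,\mathbf Y)$ of the Gaussian pair. They run a public protocol whose transcript $T$ takes at most $e^{\ell C}$ values. The number of rounds may grow with $\ell$.

They then separately generate keys $S$ and $S'$ in a finite set $\mathcal S$, from $(\mathbf X,T)$ and $(\mathbf Y,T)$ respectively. We require $P(S\ne S')\to0$ and $\log|\mathcal S|-H(S|T)=o(\ell)$. The key capacity is the supremum of the achievable limits of $\frac1\ell\log|\mathcal S|$.

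**Corollary 1** *At every total communication rate $C$, the key capacity with unlimited interaction is $K^G(C)$.*

**Proof:** For any Gaussian encoder $U$ of $X$, one-way communication at a rate above $I(U;X|Y)$ achieves every key rate below $I(U;Y)$ [18]. This gives achievability.

For the converse, append $S$ as a last message of the first party, and call the new transcript $T'$. By Fano's inequality,
$$\eta\equiv H(S|\mathbf Y,T)\le\log2+o(1)\log|\mathcal S|.$$
Equation 3 gives $K(T)\ge0$, so Equation 7 gives $C(T)\le H(T)\le\ell C$. Consequently

$$C(T')=C(T)+I(S;\mathbf X|\mathbf Y,T)\le\ell C+\eta,$$
$$K(T')=K(T)+I(S;\mathbf Y|T)\ge\log|\mathcal S|-\eta-o(\ell).$$

Equation 16 now gives $\log|\mathcal S|-\eta-o(\ell)\le\ell K^G(C+\eta/\ell)$. Since $K^G$ is bounded, $\log|\mathcal S|=O(\ell)$, and so $\eta=o(\ell)$. Continuity of $K^G$ completes the proof. □

### 5.2 Non-Gaussian sources

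**Corollary 2** *Let $(X_i,Y_i)$ be independent real pairs with smooth positive densities $p_i$, finite second moments and finite entropies. Assume that $a_i=\partial_x\partial_y\log p_i$ is positive and that $\log a_i(X_i,Y_i)$ is integrable. Define*
$$\rho_i^2=M[a_i(X_i,Y_i)]^2\,N(X_i|Y_i)\,N(Y_i|X_i).$$
*Then $\rho_i^2<1$. With $K^G$ computed from these numbers, every protocol of finite price satisfies*
$$I(X;Y|T)\ge-\frac12\sum_i\log(1-\rho_i^2)-K^G(C(T)).$$

**Proof:** Lemma 2 gives $\rho_i^2<1$. Repeat Section 4.1 with $\varphi_i=\log p_i$ and $b_i=M[a_i(X_i,Y_i)]$. Equation 14 holds by the definition of $\rho_i$, so Equation 15 holds as well. The claim follows from Equation 9, with the same passage to infinite protocols. □

Thus, among such sources with given $\rho_i$, the Gaussian one leaves the least residual dependence at every internal cost.

### 5.3 Many parties on a tree

Consider a centered Gaussian vector in $\mathbb R^m$ whose inverse covariance $Q$ vanishes outside the diagonal and the edges of a tree. We write $i\sim j$ for neighbors. Take $n$ independent copies, give party $i$ the vector $\mathbf X_i\in\mathbb R^n$ of $i$-th coordinates, and put $\mathbf X=(\mathbf X_1,\dots,\mathbf X_m)$. The parties speak in turn for finitely many rounds, and everyone hears every message.

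For $d\in[0,\infty)^m$, let $T^G$ consist of the messages $\sqrt{d_i}\,\mathbf X_i+\mathbf Z_i$, with independent standard normal noises. The posterior covariance of each copy is $\Sigma=(Q+\operatorname{diag}d)^{-1}$. Define

$$D_i=\Sigma_{ii},\qquad c_{ij}^2=\frac{\Sigma_{ij}^2}{D_iD_j},\qquad\mu_i=1-\sum_{j\sim i}\frac{c_{ij}^2}{1+c_{ij}^2}.$$

**Theorem 3** *For every $n$ and $d$, the Gaussian transcript $T^G$ minimizes*
$$I(T;\mathbf X)-\sum_i\mu_iI(T;\mathbf X_i)$$
*among all transcripts with $I(T;\mathbf X)<\infty$.*

**Proof:** As in Lemma 1, the posterior density has the form
$$\prod_if_{i,t}(\mathbf x_i)\prod_{\text{edges }ij}e^{-Q_{ij}\langle\mathbf x_i,\mathbf x_j\rangle}.$$
It is Markov on the tree, so

$$h(\mathbf X|T)=\sum_ih(\mathbf X_i|T)-\sum_{\text{edges }ij}I(\mathbf X_i;\mathbf X_j|T).$$

Removing an edge $ij$ splits the tree in two. Integrating out the other vertices on each side shows that $(\mathbf X_i,\mathbf X_j)$ has coupling $-Q_{ij}\langle\mathbf x_i,\mathbf x_j\rangle$ given $T$.

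Put $s_i=N(\mathbf X_i|T)$ and $z=e^{\frac2nI(\mathbf X_i;\mathbf X_j|T)}$. Theorem 2 reads $z^2-z\ge Q_{ij}^2s_is_j$. Equivalently, $z\ge\zeta(Q_{ij}^2s_is_j)$, where $\zeta(a)=\frac12(1+\sqrt{1+4a})$. Therefore

$$\frac2nh(\mathbf X|T)\le F(s)\equiv\sum_i\log(2\pi es_i)-\sum_{\text{edges }ij}\log\zeta(Q_{ij}^2s_is_j).$$

For $T^G$ equality holds, with $s=D$ and $\zeta(Q_{ij}^2D_iD_j)=1/(1-c_{ij}^2)$.

The derivative $d\log\zeta/d\log a=(\zeta-1)/(2\zeta-1)$ increases with $a$. Thus $F$ is concave in the variables $\log s_i$, and its partial derivatives in these variables at $s=D$ are the $\mu_i$. Bounding $F$ by its tangent plane gives

$$h(\mathbf X|T)-h(\mathbf X|T^G)\le\sum_i\mu_i\big(h(\mathbf X_i|T)-h(\mathbf X_i|T^G)\big), \tag{17}$$

which is the claim. □

In distributed source coding, a decoder must reconstruct each $\mathbf X_i$ from a transcript taking at most $e^{nR}$ values. The mean squared error per coordinate must be at most $D_i+o(1)$ as $n\to\infty$. The sum rate is the infimum of such $R$.

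**Corollary 3** *Let $D_i$ be as above and suppose that all $\mu_i\ge0$, as is always the case on a path. Then the sum rate is*
$$\frac12\log\frac{\det(Q+\operatorname{diag}d)}{\det Q},$$
*whether or not the encoders hear each other. In particular, for the covariance $(\rho^{|i-j|})_{i,j\le m}$ with $m\ge2$ and $0<\rho<1$, and any common distortion $0<D\le1$, the sum rate is*

$$\frac m2\log\frac1D+\frac{m-1}2\log\frac{1-\rho^2+\sqrt{(1-\rho^2)^2+4\rho^2D^2}}2. \tag{18}$$

**Proof:** The stated rate is $\frac1nI(T^G;\mathbf X)$. The Berger–Tung scheme [2] achieves this rate, with the distortions of $T^G$, without interaction.

Conversely, the distortion constraints give $h(\mathbf X_i|T)\le h(\mathbf X_i|T^G)+o(n)$. Equation 17 then gives $nR\ge I(T;\mathbf X)\ge I(T^G;\mathbf X)-o(n)$. On a path, each $\mu_i$ is one minus at most two terms smaller than $1/2$, so it is positive.

For Equation 18, let $b=\rho/(1-\rho^2)$ and choose $c\in(0,\rho]$ with $c/(1-c^2)=bD$. The inverse of $\Sigma=(Dc^{|i-j|})$ is tridiagonal with off-diagonal entries $-b$. Its diagonal entries are $b/c$ at the ends and $b(c+1/c)$ elsewhere. The matrix $Q$ has the same form with $\rho$ in place of $c$, so $\Sigma^{-1}-Q$ is diagonal and nonnegative. Now substitute $\det\Sigma=D^m(1-c^2)^{m-1}$, $\det Q^{-1}=(1-\rho^2)^{m-1}$ and $1/(1-c^2)=\zeta(b^2D^2)$. □

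For $m=2$ without interaction, Equation 18 is the sum rate of Wagner, Tavildar and Viswanath [16]. For more encoders, tightness of the Berger–Tung sum rate was known for positively correlated exchangeable sources with equal distortions [16], and under sufficient conditions that include small distortion [17, 19]. To our knowledge, Equation 18 for all $m,\rho,D$ is new even without interaction.

## 6 Proof of Lemmas

### 6.1 Proof of Lemma 2

We first bound the speed at which the quantiles of a density move when it is tilted by an increasing function. For linear $u$, the function $v$ below is a multiple of the Stein kernel. The bound is then a one-dimensional form of the inverse logarithmic Sobolev inequality [1], and is closely related to the symmetrized transport inequality [6]. We give a direct proof, using the geometric mean substitution familiar from the functional Santaló inequality. Let $\gamma$ denote the standard normal density.

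**Lemma 4** *Let $X$ have a smooth positive density $p$ on $[-L,L]$. Let $u$ be smooth there, with $u'>0$ and $Eu(X)=0$. Define*
$$v(x)=\frac1{p(x)}\int_x^Lu(s)p(s)\,ds.$$
*Then $v(x)/(L^2-x^2)$ lies between two positive constants, which depend only on $L$ and on upper and lower bounds for $p$ and $u'$. Moreover,*
$$M[v(X)]\ge M[u'(X)]\,N(X).$$

**Proof:** Since $Eu(X)=0$,
$$p(x)v(x)=\int_x^L\!\!\int_{-L}^x\big(u(s)-u(t)\big)p(s)p(t)\,dt\,ds.$$
The integral of $s-t$ over this rectangle is $L(L^2-x^2)$. This proves the first claim, and shows that $\log v(X)$ is integrable.

Let $x_0$ be the zero of $u$, and put $\xi(x)=\int_{x_0}^xds/v(s)$. The functions $u$ and $\xi$ have the same sign. By Tonelli's theorem,
$$\int_{x_0}^Lu\,\xi\,p\,dx=\int_{x_0}^L\frac1{v(s)}\int_s^Lu\,p\,dx\,ds=\int_{x_0}^Lp(s)\,ds.$$
The same computation applies to the left of $x_0$, using $p(s)v(s)=-\int_{-L}^su\,p\,dx$. Hence $E[u(X)\xi(X)]=1$.

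The function $\omega=\operatorname{sign}(u)\sqrt{u\xi}$ is continuous and increasing on $(-L,L)$, and $E\omega(X)^2=1$. For $x\ne x_0$, the arithmetic–geometric mean inequality gives
$$\omega'=\frac{u'|\xi|+|u|\xi'}{2\sqrt{u\xi}}\ge\sqrt{u'\xi'}=\sqrt{u'/v}.$$
So $q=\gamma(\omega)\sqrt{u'/v}$ has integral at most one. By Gibbs' inequality,
$$h(X)\le-E\log q(X)=\tfrac12\log(2\pi e)+\tfrac12E\log v(X)-\tfrac12E\log u'(X).\qquad\square$$

We now prove Lemma 2 in three steps. In the first two, $W$ is constant and $p(x,y)=f(x)g(y)e^{\varphi(x,y)}$.

**Step 1: smooth factors.** Assume that $f,g$ are smooth and positive on $[-L,L]$ and vanish outside it. Generate the pair from independent standard normals $Z_1,Z_2$ by
$$Y=G(Z_1),\qquad X=F(Y,Z_2).$$
Here $G$ and $F(y,\cdot)$ are the increasing maps that send $\gamma$ to the law of $Y$ and to $p(\cdot|y)$, respectively. Both $G$ and $F$ are continuously differentiable. Since $G'(Z_1)=\gamma(Z_1)/p_Y(Y)$ and $\partial_zF(Y,Z_2)=\gamma(Z_2)/p(X|Y)$,

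$$M[G'(Z_1)]^2=N(Y),\qquad M[\partial_zF(Y,Z_2)]^2=N(X|Y). \tag{19}$$

The score $u_y(x)=\partial_y\log p(x|y)$ has mean zero under $p(\cdot|y)$, and $u_y'(x)=\varphi_{xy}(x,y)>0$. Let $v_y$ be the function that Lemma 4 associates with this density and score. Differentiating
$$\int_{-L}^{F(y,z)}p(x|y)\,dx=\int_{-\infty}^z\gamma(t)\,dt$$
with respect to $y$ gives $\partial_yF(y,z)=v_y(F(y,z))>0$.

By compactness, the constants in Lemma 4 are uniform in $y$. Thus $\log v_Y(X)$ is integrable, and averaging the logarithmic form of that lemma over $Y$ gives

$$M[v_Y(X)]\ge b\,N(X|Y),\qquad b\equiv M[\varphi_{xy}(X,Y)]. \tag{20}$$

As a function of $(Z_1,Z_2)$, the variable $X$ therefore has positive partial derivatives
$$A_1=v_Y(X)\,G'(Z_1),\qquad A_2=\partial_zF(Y,Z_2),$$
and both have integrable logarithms.

We next use the rotation from Rioul's proof of the entropy power inequality [12]. For $\alpha,\beta>0$ with $\alpha^2+\beta^2=1$, the variables $Z=\alpha Z_1+\beta Z_2$ and $Z'=-\beta Z_1+\alpha Z_2$ are independent standard normals. With $Z'$ fixed, $X$ is an increasing function of $Z$ with derivative $\alpha A_1+\beta A_2$. Hence
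$$h(X)\ge h(X|Z')=h(Z)+E\log(\alpha A_1+\beta A_2).$$

By Equation 6, $\sqrt{N(X)}\ge\alpha M[A_1]+\beta M[A_2]$. Maximizing over $(\alpha,\beta)$ and using Equations 19 and 20, we get

$$N(X)\ge M[A_1]^2+M[A_2]^2\ge b^2N(X|Y)^2N(Y)+N(X|Y).$$

Divide by $N(X)$ and use $N(X|Y)/N(X)=N(Y|X)/N(Y)=e^{-2I(X;Y)}$. The result is Equation 11.

**Step 2: arbitrary factors.** The left side of Equation 11 is a continuous function of the four numbers
$$h(X,Y),\qquad h(X),\qquad h(Y),\qquad E\log\varphi_{xy}(X,Y).$$
It suffices to approximate $p$ so that these converge.

First let $f,g$ be bounded and supported in $[-L+1,L-1]$. Convolve each with a smooth probability density supported in $[-\epsilon,\epsilon]$, add $\epsilon$ on $[-L,L]$, and normalize the joint density. Step 1 applies to the result. As $\epsilon\to0$, the joint and marginal densities converge almost everywhere and remain uniformly bounded on a fixed compact set. The four numbers converge by bounded convergence.

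For general $f,g$, let $q_k$ be the restriction of $p$ to
$$\{x:|x|\le k,\ f(x)\le k\}\times\{y:|y|\le k,\ g(y)\le k\}.$$
For large $k$, the normalized $q_k$ belongs to the case just treated. As $k\to\infty$, $q_k$ and its marginals increase to $p$ and its marginals, and the normalizing constants tend to one. For $0\le q\le p$ we have
$$|q\log q|\le p|\log p|+p/e.$$
Dominated convergence therefore applies to each of the three entropies. It also applies to the fourth number, by the integrability assumption.

**Step 3: conditioning.** For almost every $w$, the conditional law given $W=w$ satisfies the assumptions of Step 2, and its four numbers are integrable in $w$. Write the inequality for that law as $A(w)+A'(w)\le1$. The two terms in Equation 11 are exactly $M[A(W)]$ and $M[A'(W)]$. By Equation 6, their sum is at most one. □

### 6.2 Proof of Lemma 3

Fix $W_i=(w,x_{>i},y_{<i})$. The density of the remaining variables $(x_{\le i},y_{\ge i})$ is proportional to

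$$\Big[f_w(x)\,e^{\sum_{j<i}\varphi_j(x_j,y_j)}\Big]\ e^{\varphi_i(x_i,y_i)}\ \Big[g_w(y)\,e^{\sum_{j>i}\varphi_j(x_j,y_j)}\Big].$$

Among these variables, the first bracket involves only $x_{\le i}$ and the second only $y_{\ge i}$. Integrating out $x_{<i}$ and $y_{>i}$ shows that $(X_i,Y_i)$ has coupling $\varphi_i$ given $W_i$. The required finiteness of entropy was noted after Notation 2.

The factorization also shows that $X_{<i}-X_i-Y_i-Y_{>i}$ is a Markov chain given $W_i$. Hence

$$h(X|Y,W)=\sum_ih(X_i|X_{>i},Y,W)=\sum_ih(X_i|Y_i,W_i),$$
$$h(Y|X,W)=\sum_ih(Y_i|Y_{<i},X,W)=\sum_ih(Y_i|X_i,W_i).$$

This is Equation 12. Finally,
$$h(X|W)=\sum_ih(X_i|X_{>i},W)\ge\sum_ih(X_i|W_i).$$
Subtracting the expression for $h(X|Y,W)$ gives Equation 13. □
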